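# On the Complexity of Correlation in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent influence diagrams (MAIDs) with bounded treewidth and sufficient recall, expected utilities and best responses are easy to compute. We show that correlated equilibria are nevertheless intractable in this class, even when every variable is binary. Drawing one sample from a correlated equilibrium of a two-agent MAID is as hard as Sink-of-Verifiable-Line, whatever the equilibrium's support or representation. This persists when recommendations are revealed one at a time to agents who remember them, a setting that is tractable in game trees. Welfare optimisation is EXPTIME-complete for coarse, normal-form and MAID correlated equilibria. Finally, when the mediator stops advising disobedient agents, the existence of a MAID correlated equilibrium is EXPTIME-complete, and unconditionally no polynomial-time algorithm finds one when it exists.

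## 1 Introduction

A multi-agent influence diagram (MAID) specifies a dynamic game by a Bayesian network in which some variables are chosen by agents and others are their payoffs [17]. It can be exponentially smaller than the corresponding extensive-form game (EFG). Two graphical conditions let algorithms exploit this. Bounded treewidth makes inference efficient, and sufficient recall [18] allows a best response to be found by backward induction.

Fox et al. [14] introduced mediators into MAIDs. They defined correlated equilibria (CEs) and left open whether one can be found in polynomial time, even at bounded treewidth. They then proposed the MAID correlated equilibrium (MAID-CE), in which recommendations are staggered, as a more tractable concept that also permits higher welfare. Their Proposition 4 asserts, with a proof sketch, that bounded treewidth and sufficient recall suffice to find a MAID-CE in polynomial time.

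We prove three hardness results under those two conditions, using only binary variables.

1. Sampling from a CE of a two-agent MAID, at exponentially small error, is PromiseUEOPL-hard. The open question for MAIDs therefore has a negative answer under cryptographic assumptions. Staggering does not help if agents remember their recommendations.
2. Deciding whether an equilibrium reaches a given welfare is EXPTIME-complete, for every concept that we consider.
3. Under the cut-off rule that accompanies the definition in [14], a MAID-CE need not exist, and finding one when it does is EXPTIME-hard. With that rule, their Proposition 4 is false.

One variant remains open: finding an arbitrary MAID-CE when the cut-off rule is dropped and deviators are also memoryless. The main text sketches each argument, and the appendices contain complete proofs.

**Related Work.** CEs can be computed efficiently in many succinct games with polynomially many pure strategies per agent, and optimal CEs can be computed in graphical games of bounded treewidth [19, 16]. In EFGs, staggered recommendations give the extensive-form correlated equilibrium (EFCE) [21], which is computable in polynomial time [15]. So are equilibria against linear deviations in polyhedral games [11].

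The closest lower bounds are due to Anagnostides et al. They reduce contraction fixed points to CEs of concave games [2], and use several separated scales to prove PPAD-hardness for concave and polytope games under a prescribed bound on the support [3]. Cheval et al. [10] prove PPAD-hardness in EFGs for quadratic support. PPAD-hardness is stronger than the hardness in our first result. However, all these results reveal the whole recommendation at once. Ours needs only sequential revelation, restricts no support, and holds at constant treewidth and domain size.

In EFGs, welfare optimisation is PSPACE-hard for CEs and NP-complete for the coarse and staggered concepts [9]. Exponential-time completeness is known for succinct games with unrestricted imperfect recall [13], where best responses are themselves hard. Our first reduction borrows the recursive halving of a line from Bennett's pebbling [6] and from Fearnley et al. [12].

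## 2 The Model

We write $\mathrm{Pa}_V$ for the parents of a variable $V$ and $\mathrm{pa}_V$ for their values.

**Definition 1 ([17]).** A **MAID** is a directed acyclic graph of finite chance, decision and utility variables. Each decision and utility variable belongs to an agent. Chance variables have conditional distributions given their parents, and utility variables are functions of their parents. A **pure policy** specifies an action $\pi_D(\mathrm{pa}_D)$ for each of an agent's decisions $D$. Her payoff is the expected sum of her utility variables, and **welfare** is the sum of all payoffs.

**Definition 2 ([17, 18, 14]).** A decision $D$ **relies** on $D'$ if a fresh parent of $D'$ is d-connected, given $D$ and $\mathrm{Pa}_D$, to a utility variable that descends from $D$ and has the same owner. A MAID has **sufficient recall** if this relation is acyclic on each agent's decisions. It has **sufficient information** if the relation is acyclic on all decisions.

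### 2.1 Concise Representations

All tables are explicit and rational. Treewidth refers to the moral graph. Call a MAID **thin** if its variables are binary, it has sufficient recall, and its treewidth is at most a fixed, sufficiently large constant.

Our constructions use some chance and utility variables of larger constant size. Such a chance variable can be replaced by its bits, using the chain rule. Such a utility variable can be replaced by one two-valued variable per parent configuration. Neither operation changes reliance or the boundedness of treewidth.

An equilibrium may have exponentially large support and still have a short description. We therefore fix no output format, and ask an algorithm for only a single sample.

## 3 Solution Concepts for MAIDs with a Mediator

A mediator draws a pure policy profile $\pi$ from a distribution $\kappa$. In each concept below, $\kappa$ is an **$\varepsilon$-equilibrium** if no permitted deviation gains more than $\varepsilon$ in expectation while the other agents obey. We omit $\varepsilon$ when it is zero.

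**Definition 3.** In a **CE** [5], a deviator sees her whole recommended policy and then chooses any pure policy. In a **coarse CE**, she must choose her policy without seeing the recommendation.

**Definition 4 (after [14]).** Fix an order of play consistent with the graph. In a **MAID-CE**, the owner of $D$ is told $\pi_D(\mathrm{pa}_D)$ when $D$ is reached. Under the **cut-off rule**, she is told nothing if she disobeyed at an earlier decision. A deviation chooses the action at $D$ from $\mathrm{pa}_D$ and the current message. In a **MAID-CE with recall**, it may also use her earlier observations, messages and actions.

Fox et al. state the cut-off rule immediately before their formal definition, and we impose it unless we say otherwise. The version with recall has the deviations used in an EFCE. Every concept above refines coarse CE, since a deviator can always ignore the mediator.

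**Example 1.** Two fair coins $Z_1,Z_2$ are tossed. At decision $D_i$, Carol sees only $Z_i$, and she earns 1 if $D_i=Z_{3-i}$. Each guess has its own utility node, so neither decision relies on the other.

Obedience earns 1 under every $\kappa$. Suppose, by symmetry, that $D_1$ comes first. Carol can disobey at $D_1$ exactly when $Z_1=1$, and play $D_2=1$ exactly when the mediator is silent. This earns $3/2$, so this thin MAID has no MAID-CE.

The mediator's silence has carried an observation that the graph forbids Carol to remember. Theorem 3 exploits this effect. Theorems 1 and 2 do not.

## 4 Complexity Results in MAIDs

| Problem | Input | Task |
|---|---|---|
| SAMPLE | $\mathcal M$, $\varepsilon$ in binary | Output a profile drawn from some $\varepsilon$-equilibrium. |
| WELFARE | $\mathcal M$, $q\in\mathbb Q$ | Is there an equilibrium with welfare at least $q$? |
| NON-EMPTINESS | $\mathcal M$ | Is there an equilibrium? |

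*Table 1: Three problems, each defined for any of the concepts in Section 3.*

An instance of **Sink-of-Verifiable-Line (SVL)** [1, 7] consists of an integer $n$ in unary, a string $v_0$, and circuits $S$ and $V$. Write $v_t=S^t(v_0)$. We are promised that, for $0\le t<2^n$, $V(t,v)=1$ exactly when $v=v_t$. The task is to find $v_{2^n-1}$. Lines of other lengths can be padded to this form.

Every problem in PromiseUEOPL reduces to SVL, by the normalisation of potential lines in [12]. This includes P-matrix linear complementarity and simple stochastic games. SVL has no efficient algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [7].

**Theorem 1.** *From an SVL instance one can construct in polynomial time a thin two-agent MAID and a rational $\varepsilon>0$ such that:*

1. *agents observe only their own actions, and some pure profile is an equilibrium under every concept in Section 3;*
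2. *under every $\varepsilon$-CE, and every $\varepsilon$-MAID-CE with recall (with or without cut-off), designated decisions spell $v_{2^n-1}$ with probability at least $1-2^{-n}$.*

*Hence SAMPLE is PromiseUEOPL-hard for these concepts, under randomised reductions.*

*Proof sketch.* Each agent writes a string of $n$ blocks, which act as the bits of a counter along the line. A block is *on* when it displays a certificate for the midpoint of the current interval. Later blocks then work on the second half of that interval. When it is *off*, they work on the first half, and their answer pushes the block on.

The mediator might stall this process by turning a block on for one agent and off for the other. We allow a block to be off only when its owner is almost sure that the other's is not on. A third state, *idle*, absorbs the remaining uncertainty. Obedience forces idle blocks to hold the correct certificate, up to a small error, so they also push the block on. All incentives are computed by a weighted automaton of constant dimension, which keeps the MAID thin. ∎

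**Theorem 2.** *WELFARE is EXPTIME-complete for coarse CEs, for CEs, and for MAID-CEs with or without cut-off or recall. Hardness holds for thin three-agent MAIDs with sufficient information and $q=0$.*

*Proof sketch.* One agent writes an edge in the configuration graph of an alternating polynomial-space machine. Two others each watch one endpoint, using one bit of memory, and may bet on the edge's direction and branch. Their observations are useless against independent play, which is why recall is sufficient. Against a mediator, one bit suffices to recognise any given configuration. Deterring all bets therefore forces the support to contain an entire accepting computation. ∎

**Theorem 3.** *NON-EMPTINESS for MAID-CEs is EXPTIME-complete, even for thin four-agent MAIDs with sufficient information. No deterministic polynomial-time algorithm, given such a MAID that has a MAID-CE, outputs a profile in the support of one. Both statements hold for every order of play, with or without recall.*

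*Proof sketch.* Add Carol from Example 1, and pay her only on plays in which the original agents have negative welfare. She can then be kept obedient exactly when those plays never occur. ∎

## 5 Applications and Conclusion

Theorem 1 separates an agent from a team with the same payoffs. If each of its decisions is handed to a different agent, everyone has at most four pure policies, and an exact CE can be computed in polynomial time [19, 16]. The hardness comes from one agent accumulating recommendations.

The theorem also limits attempts to scale up EFCE algorithms. In its games, a best response to any distribution is found bit by bit from expected incentives, so an agent needs no memory in order to play well. A mediator must still account for what she could remember. The polynomial dependence on the size of the game tree in [15] therefore cannot be replaced by dependence on the size of the diagram, unless SVL is easy.

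Our results concern exact or exponentially accurate equilibria. They do not exclude approximation schemes such as the one for Markov games in [4]. We do not know whether Theorem 1 can be strengthened to PPAD-hardness. Nor do we settle SAMPLE for memoryless deviators when the cut-off is dropped, or is confined to descendants of the disobeyed decision.

## References

[1] T. Abbott, D. Kane, P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

[3] The same authors. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141.

[4] The same authors. Normal-form correlation in Markov games. arXiv:2610.03621.

[5] R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.

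[6] C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

[7] N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.

[8] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.

[9] V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

[10] The same authors. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897.

[11] G. Farina, C. Pipis. Polynomial-time computation of exact Φ-equilibria in polyhedral games. NeurIPS 2024.

[12] J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *J. Comput. Syst. Sci.*, 2020.

[13] J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. Structure in Complexity Theory, 1995.

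[14] J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate, M. Wooldridge. On imperfect recall in multi-agent influence diagrams. TARK 2023, arXiv:2307.05059.

[15] W. Huang, B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. WINE 2008.

[16] A. X. Jiang, K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games Econ. Behav.*, 2015.

[17] D. Koller, B. Milch. Multi-agent influence diagrams for representing and solving games. *Games Econ. Behav.*, 2003.

[18] B. Milch, D. Koller. Ignorable information in multi-agent scenarios. MIT technical report, 2008.

[19] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.

[20] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

[21] B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.

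## A Weighted Automata and Thin MAIDs

A family $g_1,\dots,g_P:\{0,1\}^P\to\mathbb Q$ has **width** $r$ if it is given by rational $r\times r$ matrices $T_q(b),T^*_q(b)$ with
$$g_p(y)=\big(T_1(y_1)\cdots T_{p-1}(y_{p-1})\,T^*_p(y_p)\,T_{p+1}(y_{p+1})\cdots T_P(y_P)\big)_{11}.$$

**Lemma 1.** *From a family of fixed width one can build in polynomial time a binary MAID of bounded treewidth with sufficient recall, in which Alice writes $x\in\{0,1\}^P$ and Bob writes $y\in\{0,1\}^P$. Each observes only their own previous bit. Given $(x,y)$, their expected payoffs are $\sum_p x_pg_p(y)$ and $\sum_p y_pg_p(x)$.*

*Proof.* The decisions form chains $X_1\to\dots\to X_P$ and $Y_1\to\dots\to Y_P$. We describe Alice's utilities. Bob's are symmetric.

Let $C\ge1$ bound the $\ell_1$-norm of every row and column of every $T_q(b)$. Introduce chance variables $F_p$ (row vectors) and $F'_p$ (column vectors), whose values are signed unit vectors. Let $F_0$ and $F'_{P+1}$ be the first unit vector. Choose their tables so that
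$$\mathbb E[F_p\mid F_{p-1},Y_p]=F_{p-1}T_p(Y_p)/C,\qquad \mathbb E[F'_p\mid F'_{p+1},Y_p]=T_p(Y_p)F'_{p+1}/C.$$
This is possible because the signed unit vectors are the vertices of the unit $\ell_1$-ball. Give Alice the utility nodes
$$U_p=C^{P-1}X_p\,F_{p-1}T_p^*(Y_p)F'_{p+1}.$$
The two chance chains are independent given $y$, so $\mathbb E[U_p\mid x,y]=x_pg_p(y)$.

The bags containing all variables with index $p-1$, $p$ or $p+1$ form a path decomposition of the moral graph. Section 2.1 makes the variables binary.

Alice's utilities descending from $X_p$ are the $U_q$ with $q\ge p$. In the moral graph of their ancestors, every path to them from $X_1,\dots,X_{p-1}$, or from a fresh parent of one of these, passes through $X_p$. So no decision relies on an earlier decision of the same agent. ∎

We specify families by **scanners**. A scanner reads $y$ from left to right, with position $p$ marked. It has a constant number of control states, rational *registers* and rational *accumulators*. At each step, the registers undergo an affine map. Each accumulator is replaced by a linear combination of accumulators plus a polynomial of degree at most two in the registers. The coefficients and the next control state depend only on the position, the bit, the mark and the control state. The output is a designated accumulator.

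A scanner defines a family of constant width. Indeed, form the vector consisting of 1, the registers, their pairwise products and the accumulators, and tensor it with the indicator vector of the control state. Every step acts linearly on this vector. The initial and output vectors can be absorbed into the first and last matrices.

## B Proofs

### B.1 Proof of Theorem 1

**Certificates.** There are polynomially bounded $\ell,H$ and maps $\sigma_1,\dots,\sigma_H:\{0,1\}^\ell\to\{0,1\}^\ell$ whose composition sends
$$(1,\,t,\,v,\,0\dots0)\ \longmapsto\ (V(t,v),\ t+1\bmod 2^n,\ S(v),\ 0\dots0),$$
and in which output bit $i$ depends only on input bits $i-1,i,i+1$. To obtain them, give each gate a cell, route values by adjacent swaps, and erase the workspace at the end.

The **certificate** $z_t$ lists the $H+1$ rows of this computation on $(t,v_t)$. It has length $N=\ell(H+1)$. For $t<2^n-1$, the last row of $z_t$ is the first row of $z_{t+1}$.

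Let $\langle s\rangle$ be the integer with binary expansion $s$. For $r\in\{0,1\}^N$ with rows $r^0,\dots,r^H$, define the **defect**
$$\Delta(r,t)=\chi(r)+(t-\text{time field of }r^0)^2+\sum_{h=1}^H\big(\langle r^h\rangle-\langle\sigma_h(r^{h-1})\rangle\big)^2.$$
Here $\chi(r)=0$ if $r^0$ and $r^H$ both begin with 1 and the padding of $r^0$ is zero, and $\chi(r)=1$ otherwise. The defect is a nonnegative integer. By the SVL promise, it vanishes exactly when $r=z_t$.

**Strings.** A string has $n$ blocks and length $P=n(3N+1)$. Each block consists of triples $(r_j,e_{j,0},e_{j,1})$ for $j=1,\dots,N$, followed by one bit $o$. We call $r$ the block's **draft**. Setting $e_{j,\beta}=1$ **claims** that bit $j$ of the relevant certificate is $\beta$. A block is:

- **on** if exactly one of $e_{j,0},e_{j,1}$ is 1 for every $j$, in which case its claims *spell* a string in $\{0,1\}^N$;
- **off** if it is not on and $o=1$;
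- **idle** otherwise.

Let $\Lambda_k$ be the set of strings with no idle block among the first $k$. These blocks then have a status word $c\in\{0,1\}^k$, where 1 means on. Put $t(c)=\sum_i c_i2^{n-i}$.

Let $G_c\subseteq\Lambda_k$ contain the strings with status word $c$ in which each on-block $i\le k$ spells $z_{t(c_1\dots c_i)}$. For $k=0$, both sets contain all strings.

Let $w(y)$ be the last row spelled by the last on-block of $y$, or the last row of $z_0$ if there is no such block. For $|c|=k-1$ we have $t(c01^{n-k})=t(c1)-1$. Hence
$$y\in G_{c01^{n-k}}\ \Longrightarrow\ w(y)\text{ is the first row of }z_{t(c1)}.\tag{1}$$

**Incentives.** Let $p$ be a position in block $k$. If $y\notin\Lambda_{k-1}$, set $g_p(y)=0$. Otherwise let $c$ be the status word of the first $k-1$ blocks of $y$, and let $r,e$ refer to block $k$ of $y$. Define:

| Position $p$ | $g_p(y)$ |
|---|---|
| claim $e_{j,\beta}$ | $\frac12-\Delta(r,t(c1))-\mathbf 1[r_j\ne\beta]$ |
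| bit $o$ | $\theta_k-\mathbf 1[\text{block }k\text{ of }y\text{ is on}]$ |
| draft bit $r_j$ | $e_{j,1}-e_{j,0}+\omega_k\varphi_j(y)$ |

If $j$ is column $i$ of row $h$, then
$$\varphi_j(y)=\begin{cases}0&\text{if the block is on,}\\ r_j-\frac12&\text{if it is idle,}\\ \langle s^h\rangle-\langle r^h_1\dots r^h_{i-1}10\dots0\rangle+\frac12&\text{if it is off,}\end{cases}$$
where $s^0=w(y)$ and $s^h=\sigma_h(r^{h-1})$ for $h\ge1$. In the last case, suppose that $r^h$ and $s^h$ agree before column $i$. Then $\varphi_j\ge\frac12$ if $s^h_i=1$, and $\varphi_j\le-\frac12$ if $s^h_i=0$.

Let $B\ge2$ be an integer of polynomial bit length bounding $|\varphi_j|$ and the absolute values of the claim incentives. Set
$$K=(10NB)^{N+2},\quad \rho=K^{-6n-2},\quad \theta_k=\rho^{\,n+1-k},\quad \omega_k=\frac{\theta_k}{2K^2},$$
$$\eta=\theta_0,\qquad \lambda=\frac{\eta}{4B},\qquad \varepsilon=\frac{\eta\lambda^P}{2}.$$
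All these numbers have polynomial bit length, and $|g_p|\le B$ for every $p$.

**The family has constant width.** A scanner keeps in its control state the last few bits, whether the current block can still be on, and whether an idle block has occurred. Its registers hold:

- $t(c)$ and $\langle w\rangle$ for the completed blocks, and a candidate for the next value of $\langle w\rangle$;
- the time field of the current draft;
- for the current row $r^h$, the partial sums of $\langle r^h\rangle$ and $\langle\sigma_{h+1}(r^h)\rangle$, and the completed value $\langle\sigma_h(r^{h-1})\rangle$.

Locality of the maps $\sigma_h$ makes these updates affine, given the control state. An accumulator collects the block's defect, one square at a time.

At the mark, the scanner records the kind of position and whether an idle block preceded it. It stores $\theta_k$ and $\omega_k$ and, for a draft position, the threshold in $\varphi_j$ and the completed row value. It also records the marked triple, followed by the block's status and defect when these become known. At the end, $g_p(y)$ is linear in the stored defect and at most quadratic in the stored registers and $\langle w(y)\rangle$.

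Scaling $T^*_p$ by $\lambda^p$ preserves the width. Our MAID is given by Lemma 1 applied to the family $(\lambda^pg_p)$.

For part 1, let both agents play the string in $G_{1^n}$ whose drafts equal the certificates spelled by their claims and whose bits $o$ are zero. Every bit is a best response. No deviation affects the other agent's string, so this profile is an equilibrium under every concept.

**Obedience.** Take an $\varepsilon$-equilibrium as in part 2, and let $\mu$ be the law of the obedient strings $(x,y)$. Let $E$ be any event determined by $x_1,\dots,x_p$. Alice can obey except that, on $E$, she flips bit $p$ and plays zeros afterwards. This deviation is permitted under each of the concepts in part 2. The later bits cost her at most $2B\lambda^{p+1}$, so
$$\int_E(1-2x_p)\,g_p(y)\,d\mu\ \le\ \varepsilon\lambda^{-p}+2B\lambda\ \le\ \eta.\tag{2}$$
The same holds with the agents exchanged. We use nothing else about $\mu$, and will prove that both strings lie in $G_{1^n}$ with high probability. We may therefore average $\mu$ with its mirror image and assume that it is symmetric.

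With unions over $c\in\{0,1\}^k$, define
$$R_k=\bigcup_cG_c\times G_c,\qquad \tau_k=\mu\Big(\bigcup_cG_c\times(\Lambda_k\setminus G_c)\Big),$$
$$\delta_k=\mu\Big(R_k\setminus\bigcup_cG_{c1^{n-k}}\times G_{c1^{n-k}}\Big).$$
Thus $\tau_k$ measures disagreement that can disturb later blocks. The quantity $\delta_k$ measures agreement on $k$ blocks followed by failure to finish. We have $\tau_0=\delta_n=0$, and must bound $\delta_0$.

**Lemma 2.** *For $1\le k\le n$, put $\alpha=B\tau_{k-1}+\eta$. Then*
$$\tau_k\le\tau_{k-1}+6N\alpha+2\theta_k,\qquad \delta_{k-1}\le K^5(\delta_k+\theta_k+\alpha/\theta_k).$$

*Proof.* Write $\theta=\theta_k$ and $\omega=\omega_k$. Let $\nu$ be the restriction of $\mu$ to $R_{k-1}$. It is symmetric and has mass at most 1.

For $p$ in block $k$, apply (2) to the part of $E$ on which $x$ lies in some $G_c$ with $|c|=k-1$. Pairs with $y\notin\Lambda_{k-1}$ contribute zero. Pairs with $y\in\Lambda_{k-1}\setminus G_c$ contribute at least $-B\tau_{k-1}$. Hence
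$$\int_E(1-2x_p)\,g_p(y)\,d\nu\le\alpha\tag{3}$$
whenever $E$ is determined by $x_1,\dots,x_p$.

For a string in $G_c$, write $z=z_{t(c1)}$, with bits $z[j]$. In the rest of this proof, all descriptions refer to block $k$. Call the string **valid** if its draft is $z$, **false** if it makes a claim contradicting $z$, and **good** if it lies in $G_{c1}$. A string is good exactly when it is on and not false. Put
$$f=\nu(x\text{ false}),\qquad s=\nu(x\text{ off},\,y\text{ on}),\qquad a=\nu(x\text{ invalid}),$$
$$b=\nu(x\text{ not good}),\qquad d=\nu(x\text{ idle and invalid}).$$

*Step 1: false claims and opposite statuses are rare.* If $\beta\ne z[j]$, the incentive for $e_{j,\beta}$ is at most $-\frac12$: either the draft of $y$ has positive defect, or its bit $j$ differs from $\beta$. By (3), each of the $2N$ claims is made falsely with mass at most $2\alpha$. Applying (3) at $o$ to the event that $x$ is off gives $s-\theta\le\alpha$. Thus
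$$f\le4N\alpha,\qquad s\le\theta+\alpha.\tag{4}$$

Consider a pair counted by $\tau_k$ but not by $\tau_{k-1}$. It lies in $R_{k-1}$. Either one string is on and the other off, or both are on and $y$ is false. So $\tau_k\le\tau_{k-1}+2s+f$, which proves the first inequality of the lemma.

*Step 2: valid drafts produce correct claims.* If $\beta=z[j]$, the incentive for $e_{j,\beta}$ equals $\frac12$ when $y$ is valid, and is at least $-B$ otherwise. By (3) and symmetry, this true claim is omitted with mass at most $a+2Ba+2\alpha$. A string that is not good is false or omits a true claim. Therefore
$$b\le f+2N(3Ba+2\alpha)\le8NB(a+\alpha).\tag{5}$$

*Step 3: idle strings are rarely invalid.* Let $p$ be the position of draft bit $j$, and let $W_j$ be the event that $x_p\ne z[j]$. Put $\gamma_j=(2z[j]-1)g_p(y)$. Inequality (3) says
$$\int_{W_j}\gamma_j\,d\nu\le\alpha.\tag{6}$$
If $y$ is good, then $\gamma_j=1$. In every case,
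$$\gamma_j\ge-\mathbf 1[y\text{ false}]-\omega B.\tag{7}$$
Hence $\nu(W_j,\ y\text{ good})\le\alpha+f+\omega Bb$.

The event that $x$ is idle and invalid is determined at position $o$, and has $o=0$. Applying (3) there gives
$$\theta d\le\alpha+\nu(x\text{ invalid},\ y\text{ on})\le\alpha+f+N(\alpha+f+\omega Bb).$$
By (4) and (5),
$$\theta d\le10N^2\alpha+8N^2B^2\omega(a+\alpha)\le K(\alpha+\omega a).\tag{8}$$

*Step 4: drafts are rarely invalid.* Let $a_j$ be the $\nu$-mass on which one of the first $j$ draft bits of $x$ is wrong. Thus $a_0=0$ and $a_N=a$.

If $y$ is not false, then $\gamma_j\ge\omega/2$ in each of three cases:

- $y$ is on;
- $y$ is idle and valid;
- $y\in G_{c01^{n-k}}$ and its first $j-1$ draft bits are correct.

The third case follows from (1) and the definition of $\varphi_j$, since $s^h$ is then the correct row.

A pair in $W_j$ therefore has $\gamma_j\ge\omega/2$ unless one of the following occurs.

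| Exception | Mass at most |
|---|---|
| $y$ is false | $f$ |
| $y$ is idle and invalid | $d$ |
| $y$ is off and $x$ is on | $s$ |
| $y$ is off and $x$ is idle (on $W_j$, $x$ is invalid) | $d$ |
| both are off, but $y\notin G_{c01^{n-k}}$ | $\delta_k$ |
| an earlier draft bit of $y$ is wrong | $a_{j-1}$ |

Let $\iota$ be the sum of these six bounds. By (6) and (7),
$$\tfrac\omega2\big(\nu(W_j)-\iota\big)\le\alpha+f+\omega B\iota.$$
Using $a_j\le a_{j-1}+\nu(W_j)$ and (4), we obtain
$$a_j\le3B\big(a_{j-1}+2d+\theta+\delta_k+10N\alpha/\omega\big).$$
Iterating over $j$, and using $20N(3B)^N\le K$, gives
$$a\le K(d+\theta+\delta_k+\alpha/\omega).\tag{9}$$

*Step 5: combining the bounds.* Since $\omega=\theta/(2K^2)$, inequality (8) gives $d\le K\alpha/\theta+a/(2K)$. Substitute this into (9) and move $a/2$ to the left:
$$a\le6K^3(\delta_k+\theta+\alpha/\theta).$$
By (5), $b\le7K^4(\delta_k+\theta+\alpha/\theta)$. A pair counted by $\delta_{k-1}$ either contains a string that is not good or is counted by $\delta_k$. So $\delta_{k-1}\le2b+\delta_k$, and the second inequality follows because $K\ge15$. ∎

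We now show by induction that $\tau_k\le3\theta_k$. This holds for $k=0$. If it holds for $k-1$, then $\alpha\le4B\rho\theta_k$, and Lemma 2 gives
$$\tau_k\le(3\rho+24NB\rho+2)\theta_k\le3\theta_k.$$
Consequently $\theta_k+\alpha/\theta_k\le K\rho$ at every level, so $\delta_{k-1}\le K^5(\delta_k+K\rho)$. Since $\delta_n=0$,
$$\delta_0\le2K^{5n+1}\rho\le2^{-n}.$$
With probability at least $1-2^{-n}$, both strings lie in $G_{1^n}$. The bits $e_{j,1}$ of their last blocks then spell $z_{2^n-1}$, whose first row contains $v_{2^n-1}$. ∎

### B.2 Proof of Theorem 2

**Membership.** There are exponentially many pure profiles. The gain from a fixed deviation is linear in $\kappa$, with coefficients computable in exponential time. Coarse CEs and memoryless MAID-CEs have exponentially many deviations. CEs need one constraint for each pair of an agent's pure policies.

With recall, a deviator faces a perfect-recall decision tree of exponential size. Her gain is bilinear in $\kappa$ and her sequence-form strategy [20]. Linear programming duality expresses the absence of a profitable deviation using exponentially many variables and constraints.

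In every case, WELFARE and NON-EMPTINESS are linear programs of exponential size.

**Closed sets.** Let $L$ be an EXPTIME-complete language, and let $L(w)\in\{0,1\}$ be the answer on input $w$. Since EXPTIME equals alternating polynomial space [8], there is a one-tape alternating polynomial-space machine that accepts $(w,a)$ exactly when $a=L(w)$.

We may assume that every configuration has two successors, possibly equal, and that halting configurations are their own successors. Choose $m$ polynomial in $|w|$ so that all computations on $(w,a)$ use space at most $m$ and halt in fewer than $2^m$ steps.

A **position** is a triple $\xi=(a,t,\gamma)$, where $a$ is a bit, $0\le t<2^m$, and $\gamma$ is a configuration in space $m$. For $b\in\{0,1\}$, write $(a,t,\gamma)\to_b(a,t',\gamma')$ in either of two cases:

1. $t<2^m-1$, $t'=t+1$, and $\gamma'$ is a successor of $\gamma$, which must be the $b$-th successor if $\gamma$ is universal;
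2. $t=2^m-1$, $\gamma$ has halted and accepted, $t'=0$, and $\gamma'$ is the initial configuration on $(w,a)$.

A nonempty set $\Gamma$ of positions is **closed** if each member has both a $\to_0$-successor and a $\to_1$-successor in $\Gamma$.

**Lemma 3.** *A closed set exists, and every member of every closed set has $a=L(w)$.*

*Proof.* For $a=L(w)$, fix winning existential choices. The positions reachable from the initial one under those choices form a closed set.

Conversely, downward induction on $t$ shows that every configuration in a closed set is accepting in the alternating sense. Following arrows from any member leads to the initial position with the same bit $a$. So the machine accepts $(w,a)$. ∎

Encode positions by $d=O(m)$ bits, listing $a$, the counter and the tape in turn. Incrementing a counter, making a machine step and comparing with a fixed string are finite-state operations. Hence an automaton with constantly many states and position-dependent transitions can read the pairs $(x_j,y_j)$ and decide whether $x,y$ encode positions with $x\to_by$.

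**The MAID.** A *writer* has no utility nodes and has parentless binary decisions $X_1,\dots,X_d$, $Y_1,\dots,Y_d$, $O$ and $J$. Her choice is **legal** if either $O=0$ and $x\to_Jy$, or $O=1$ and $y\to_Jx$. Deterministic chance nodes $Q_j$, with parents $Q_{j-1},X_j,Y_j,O,J$, run an automaton that checks legality.

Alice has binary decisions $M_1,\dots,M_d$, where $M_j$ observes $X_j$ and, for $j>1$, $M_{j-1}$. She also has two binary **bets** $A_0,A_1$, each observing only $M_d$. Bet $A_b$ has its own utility node, with value
$$A_b\big(\tfrac14-\mathbf 1[O=0,\ J=b]\big).$$
Bob is defined in the same way, with $y$ in place of $x$ and $O=1$ in place of $O=0$. Through separate utility nodes, each of them loses 1 for every bet placed by the other. Alice also loses 1 if the writer's choice is illegal.

Call a play **clean** if it is legal and no bet is placed. Welfare is zero on clean plays and negative on all others.

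Take bags containing the variables of two consecutive indices. Add $O,J$ to every bag, and the bets and utilities to the last. This bounds the treewidth.

The writer relies on nothing. The only utilities of Alice that descend from her decisions are her bet payoffs, and none of Bob's decisions is their ancestor. Observing $M_{j-1}$ separates those payoffs from fresh parents of $M_1,\dots,M_{j-1}$. Observing $M_d$ does the same for each bet, and neither bet is an ancestor of the other's payoff. Thus each of Alice's decisions relies only on the writer and on its own descendants. The same holds for Bob, so the MAID has sufficient information.

**Lemma 4.** *(i) If every play of a coarse CE is clean, the positions occurring as $x$ or $y$ form a closed set. (ii) For every closed set $\Gamma$, some distribution with only clean plays and positions in $\Gamma$ is an equilibrium under every concept in Section 3.*

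*Proof.* (i) Alice's obedient payoff is zero. Fix $b$ and a position $\xi$ that occurs as $x$. Consider the policy that sets $M_j=1$ exactly when the first $j$ bits of $x$ agree with $\xi$, and places only bet $A_b$, exactly when $M_d=1$. It changes no other agent's actions. It is unprofitable, so
$$\Pr(x=\xi,\ O=0,\ J=b)\ge\tfrac14\Pr(x=\xi)>0.$$
By legality, a $\to_b$-successor of $\xi$ occurs as $y$. Bob's constraints give the same conclusion for positions occurring as $y$.

(ii) For each $\xi\in\Gamma$ and each $b$, fix a $\to_b$-successor $s_b(\xi)\in\Gamma$. Let $\nu$ be a stationary distribution of the chain that applies $s_0$ or $s_1$ with equal probability. Draw $\xi\sim\nu$ and independent fair bits $O,J$. Set $(x,y)=(\xi,s_J(\xi))$ if $O=0$, and the reverse pair if $O=1$. Recommend these values to the writer, and the constant zero policy to Alice and Bob.

By stationarity,
$$\Pr(x=\xi)=\nu(\xi),\qquad \Pr(x=\xi,\ O=0,\ J=b)=\nu(\xi)/4.$$
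So each of Alice's bets has expected payoff zero given all of $x$. Under any permitted deviation her bets are functions of $x$, and her other utilities do not depend on her actions. Bob is symmetric, and the writer is indifferent. ∎

For hardness, make legality also require $a=1$. An equilibrium has nonnegative welfare exactly when all its plays are clean. By Lemmas 3 and 4, such an equilibrium exists exactly when $L(w)=1$, under each of the concepts. ∎

### B.3 Proof of Theorem 3

Membership was shown in Section B.2. Extend the MAID constructed there by a deterministic chance node $I$ indicating that the play is not clean. Add Carol and her coins from Example 1, with the two utility nodes
$$I\cdot\mathbf 1[D_i=Z_{3-i}],\qquad i=1,2.$$
No decision relies on either of Carol's, and the treewidth remains bounded. The MAID therefore remains thin, with sufficient information.

The value of $I$ is determined by the other agents' recommended policies, and is independent of the coins. Obedience gives Carol $\mathbb E[I]$. Whichever of her decisions comes first, the deviation in Example 1 gives her $\frac32\mathbb E[I]$. So every MAID-CE has only clean plays. It is also a coarse CE, and Carol affects no other agent, so Lemma 4(i) applies.

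Conversely, extend the distribution in Lemma 4(ii) by any fixed policy for Carol. Since $I=0$, she earns zero whatever she does. This is a MAID-CE, with or without recall.

If legality requires $a=1$, a MAID-CE therefore exists exactly when $L(w)=1$. This proves EXPTIME-hardness.

If legality permits both values of $a$, a MAID-CE always exists. By Lemma 3, every profile in the support of every MAID-CE then has $X_1=L(w)$. A deterministic polynomial-time algorithm producing one such profile would put $L$ in P, contradicting the time hierarchy theorem. ∎
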